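\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\CGS}{\texttt{vCGS}}
\newcommand{\M}{\texttt{M}}
\newcommand{\naww}[1]{{\langle\!\langle #1 \rangle\!\rangle}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lw}{\mathrm{lw}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}.}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Model Checking $ATL^*$ on \CGS\ with Insiders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We determine, up to one round of communication, when model checking
$ATL^*$ on \CGS\ is decidable for a coalition whose members can share
data privately, but some of whom secretly work for the opponent. Let
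the coalition have $n\ge 3$ agents, at most $t$ of them such
\emph{insiders}, and let them exchange $k\ge 1$ rounds of private
messages, of any size, before each move. Strategies are deterministic
and have perfect recall, messages are unsigned, and formulas do not
mention messages. For fixed $n$, $t$ and $k$ we prove the following.
\begin{enumerate}
\item If $n>3t$ and $k\ge t$, the problem is 2EXPTIME-complete, and
  finite memory and bounded messages suffice (Theorem~\ref{th:dec}).
\item If $n\le 3t$, it is undecidable, however large $k$ is
  (Theorem~\ref{th:third}).
\item If $k\le t-2$, it is undecidable, however large $n$ is
  (Theorem~\ref{th:hearsay}).
\end{enumerate}
We do not settle the remaining case, $n>3t$ and $k=t-1$.

Belardinelli, Dima, Boureanu and Malvone~\cite{BDBM19} obtain
undecidability on \CGS\ from an environment that shows different atoms
to different agents. Their later work~\cite{BBDM22}, motivated by
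collusion attacks, seeks decidability by forbidding this. Here the
environment is unrestricted, and the coalition uses private channels
of its own to pool what it sees. One would expect this to restore
decidability whenever Byzantine agreement is possible. The third
result shows that it does not: for $n>3t$ the honest agents can agree
on every observation within $t+1$ rounds, and yet the problem is
undecidable when $k\le t-2$. Conversely, the first result covers
$k=t$, where there is no time to reach agreement between two
moves~\cite{FL82}.

\head{Agents, channels \& insiders}
In a \CGS\ $\M$, each agent owns some atoms. At each move it executes
a guarded command, which may change their values and their visibility
to other agents. An agent's \emph{observation} tells it which atoms it
sees and what their values are, and determines its nonempty set of
enabled commands. The concurrent game structure described by $\M$ can
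be computed in exponential time.

Fix $n\ge3$, $0\le t<n$, $k\ge1$ and a coalition $A=\{1,\dots,n\}$.
All other agents, including the environment, are opponents. A
\emph{protocol} gives each $i\in A$ a deterministic machine, possibly
with infinitely many states. Each move of $\M$ is a \emph{step}, in
which the machine of $i$
\begin{enumerate}
\item reads its observation;
\item takes part in $k$ synchronous \emph{rounds}, in each of which it
  sends a message to every member of $A$ and then receives one from
  each;
\item chooses a command. A disabled command stands for a fixed enabled
  one, determined by the observation.
\end{enumerate}
A protocol is \emph{finite} if it has finitely many states and
messages. A message from $i$ to $j$ is then the value of a block of
fresh atoms that $i$ owns and shows to $j$ alone.

A set $F\subseteq A$ of at most $t$ insiders is fixed for the whole
run and is not announced. Insiders send arbitrary messages and execute
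arbitrary enabled commands. The agents in $A\setminus F$ are
\emph{honest} and follow the protocol. Let $\varphi$ be an LTL formula
over the atoms of $\M$ and propositions $bad_i$, where $bad_i$ means
$i\in F$. We write
\[
\M,s\models\naww{A}_{t,k}\,\varphi
\]
if there is one protocol under which, for every such $F$, all
resulting paths from $s$ satisfy $\varphi$. These operators can be
nested as in $ATL^*$, each being evaluated afresh from the current
state. We call the model checking problem for this logic $\MC(n,t,k)$.
Our lower bounds use a single operator.

\head{Specifications on traces}
Suppose that in each step every agent reads an \emph{input} from a
finite set $X$ and writes an \emph{output} from a finite set $Y$. The
\emph{trace} of a run is the sequence of inputs and outputs of its
honest agents. A \emph{specification} gives a set $L_F$ of traces for
each $F$ with $|F|\le t$. A protocol \emph{wins} if, for all inputs,
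every run with insiders $F$ has its trace in $L_F$.

Given $\M$, $s$ and $\varphi$, take observations as inputs and
commands as outputs. Put a trace in $L_F$ if every path of $\M$ from
$s$ that is compatible with it satisfies $\varphi$. Then
$\M,s\models\naww{A}_{t,k}\varphi$ iff some protocol wins. The
complement of $L_F$ is recognised by a nondeterministic B\"uchi
automaton of exponential size, which guesses a path violating
$\varphi$.

Conversely, every specification written in LTL is an instance of
$\MC(n,t,k)$. The environment freely sets atoms encoding the input of
$i$ and shows them to $i$ alone, while $i$ freely sets private atoms
encoding its output. The formula skips the initial state and reads
outputs one state later. The extra initial step carries no input, so
it gives no advantage: each agent can simulate its insider-free
execution locally. From now on we work with specifications.

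\head{Reports \& views}
For a set $K$, let $K^{[0]}=K$ and $K^{[s+1]}=(K^{[s]})^A$, so that
$K^{[s]}$ consists of trees of depth $s$ with leaves in $K$. An
\emph{$F$-exchange} lasts $k$ rounds. Each honest agent starts with a
leaf. In each round it sends the tree it holds to all agents, itself
included, and replaces that tree by the vector of trees it receives.
Insiders send arbitrary trees of the right depth; a malformed message
is read as a fixed tree. The \emph{outcome} is the family of trees
that the honest agents hold at the end.

Put $\mathcal V_0=\{*\}$ and
$\mathcal V_r=(\mathcal V_{r-1}\times X)^{[k]}$. In a
\emph{full-information protocol}, step $r$ is an exchange in which
each agent starts from its previous \emph{view} and its new input, and
ends with a view in $\mathcal V_r$. Such a protocol is given by maps
$\out_i$ from views to $Y$. Its messages are called \emph{reports}.

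Number the rounds consecutively, so that step $r$ ends with round
$rk$. A report $u$ of round $m$ is a vector $(u(a))_{a\in A}$ of
reports of round $m-1$, together with an input if round $m$ opens a
step. We regard $*$ as a vector of trivial reports of round $0$. For a
view $V$ we write
\[
V[j_s\dots j_k]=V(j_k)(j_{k-1})\cdots(j_s).
\]
This is the report that $j_s$ allegedly sent in the $s$-th round of
the step, as relayed by $j_{s+1},\dots,j_k$. In particular, the leaves
of $V$ are the $V[\sigma]$ for \emph{paths} $\sigma\in A^k$. The next
lemma is standard.

\begin{lemma}\label{lem:fip}
If some protocol wins, then some full-information protocol wins.
\end{lemma}
\begin{proof}
Let $\Pi$ win. For a report or view $u$, define a state $st_i(u)$ of
the machine of $i$ by recursion, starting from its initial state. From
$st_i(u(i))$, let the machine receive from each $j$ the message that
$\Pi$ makes $j$ send to $i$ in state $st_j(u(j))$, and then read the
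input of $u$ if there is one. This maps every full-information run to
a run of $\Pi$ with the same insiders and inputs. Let $\out_i(V)$ be
the output of $\Pi$ in $st_i(V)$.
\end{proof}

\head{Two known results}
We use the following facts.
\begin{enumerate}
\item[(A)] \emph{Interactive consistency}~\cite{PSL80}. Let $n>3t$ and
  let $K$ be finite. There is a $t$-round procedure with bounded
  messages that has the following property. If the honest agents start
  with vectors $Z_i\in K^A$ such that $Z_i(a)=Z_j(a)$ for all honest
  $i,j,a$, then they all compute the same vector $P\in K^A$, and
  $P(a)=Z_a(a)$ for all honest $a$. This is the usual $(t+1)$-round
  algorithm after its first round, in which everybody sends its value
  to everybody.
\item[(B)] \emph{The fork problem}~\cite{PR90,Sch14}. Let
  $\mathcal D=(Q,q_0,\delta)$ be a deterministic finite automaton over
  an alphabet $\Sigma^2\times\Gamma^2$, with an absorbing accepting
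  state. For $f,g:\Sigma^+\to\Gamma$, put
  $q_{f,g}(\varepsilon,\varepsilon)=q_0$ and
  \[
  q_{f,g}(wx,w'x')=\delta\big(q_{f,g}(w,w'),(x,x',f(wx),g(w'x'))\big).
  \]
  The pair $(f,g)$ \emph{solves} $\mathcal D$ if the accepting state
  is reached along every pair of infinite words. It is undecidable
  whether a given $\mathcal D$ has a solution.
\end{enumerate}
By K\"onig's lemma, every solution has a \emph{deadline} $r_0\ge1$:
the state $q_{f,g}(w,w')$ is accepting whenever $|w|=|w'|\ge r_0$.

\head{A game on types}
Let $n>3t$ and $k\ge t$. The agents may have no time to agree on their
current inputs. They do have time to agree on the last-round messages
of the previous step, since the first round of that agreement has
already taken place. We show that an old view then matters only
through the output it caused and the set of senders on which it
contradicts the agreed messages.

Let $\Theta=\{*\}\cup(Y\times 2^A)$ and $C=(\Theta\times X)^{[k]}$. A
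\emph{decision rule} is a family $\theta=(\theta_i:C\to Y)_{i\in A}$.
For $P,Z\in C$ put
\[
\type_i^{\theta,P}(Z)=\big(\theta_i(Z),\ \{a\in A\mid Z(a)\ne P(a)\}\big).
\]
We define a game $\mathcal G$ of perfect information. In turn
$r=1,2,\dots$, Controller picks a decision rule $\theta^r$, and then
Opponent picks $P^r\in C$. A play \emph{admits} a set $F$ with
$|F|\le t$ and a trace $(x_i^r,y_i^r)_{i\notin F,\,r\ge1}$ if there
are $Z_i^r\in C$ that satisfy the following for all $r\ge1$, where
$\tau_i^0=*$ and $\tau_i^r=\type_i^{\theta^r,P^r}(Z_i^r)$:
\begin{enumerate}
\item[(G1)] $(Z_i^r)_{i\notin F}$ is the outcome of an $F$-exchange
  from the leaves $(\tau_i^{r-1},x_i^r)$;
\item[(G2)] $Z_i^r(a)=P^r(a)$ for all $i,a\notin F$;
\item[(G3)] $y_i^r=\theta_i^r(Z_i^r)$ for all $i\notin F$.
\end{enumerate}
Controller wins the play if every trace admitted together with a set
$F$ lies in $L_F$.

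Given maps $(\pi_j)_{j\in A}$, we \emph{relabel} a message or a tree
by replacing each leaf $(c,x)$ with $(\pi_j(c),x)$, where $j$ is the
alleged first-round sender of that leaf. Relabelling all messages of
an $F$-exchange by the same maps yields an $F$-exchange.

\begin{theorem}\label{th:dec}
If $n>3t$ and $k\ge t$, then $\MC(n,t,k)$ is 2EXPTIME-complete, and
every true formula $\naww{A}_{t,k}\varphi$ is witnessed by a finite
protocol.
\end{theorem}
\begin{proof}
\emph{From a protocol to a strategy.} Let $(\out_i)_i$ be a winning
full-information protocol. Controller maintains maps
$\rho_j^r:\Theta\to\mathcal V_r$, starting with the constant maps
$\rho_j^0$. In turn $r$, let $\kappa^r:C\to\mathcal V_r$ be the
relabelling by $(\rho_j^{r-1})_j$. She plays
$\theta_i^r=\out_i\circ\kappa^r$. Once $P^r$ is known, she picks, for
every $j$ and every $\tau$ in the range of $\type_j^{\theta^r,P^r}$,
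one tree $R^r_{j,\tau}\in C$ of that type. She sets
$\rho_j^r(\tau)=\kappa^r(R^r_{j,\tau})$; the other values of
$\rho^r_j$ are arbitrary.

Suppose that a resulting play admits $F$ and a trace, with witnesses
$Z_i^r$. For honest $i$ let $\hat Z_i^r=R^r_{i,\tau_i^r}$. The trees
$\hat Z_i^r$ and $Z_i^r$ have the same type, so they differ from $P^r$
on the same set of senders. By (G2) that set lies inside $F$. Hence
$\hat Z_i^r(a)=Z_i^r(a)$ for every honest $a$. By changing only the
last-round messages of insiders in (G1), we therefore get an
$F$-exchange with the same starting leaves and with outcome
$(\hat Z_i^r)_i$. Relabelled by $(\rho_j^{r-1})_j$, it leads from the
leaves $(\rho_i^{r-1}(\tau_i^{r-1}),x_i^r)$ to the views
$\rho_i^r(\tau_i^r)$. These exchanges concatenate to a run with
insiders $F$. In this run the output of $i$ in step $r$ is
\[
\out_i(\kappa^r(\hat Z_i^r))=\theta_i^r(\hat Z_i^r)=\theta_i^r(Z_i^r)=y_i^r .
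\]
So the trace lies in $L_F$, and Controller wins.

\emph{Solving the game.} For fixed $n$ and $k$, the set $C$ has
exponential size. The plays that Controller loses are recognised by a
B\"uchi automaton with exponentially many states. It guesses $F$, the
inputs and the $Z_i^r$, remembers the last types, and runs the
automaton for the complement of $L_F$. Its alphabet is doubly
exponential. Determinisation~\cite{Pit07} turns $\mathcal G$ into a
parity game of doubly exponential size with exponentially many
priorities. Thus $\mathcal G$ is solved in doubly exponential time,
and if Controller wins, she wins with finite memory.

\emph{From a strategy to a finite protocol.} Fix a finite-memory
winning strategy, of which every agent runs a copy. In step $1$, agent
$i$ obtains $Z_i^1$ by an exchange from the leaves $(*,x_i^1)$. In
step $r>1$ the agents do two things in parallel. They apply (A) to the
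vectors $Z_i^{r-1}$, which gives $P^{r-1}$ within $t\le k$ rounds.
They also perform an exchange from the leaves $(Z_i^{r-1},x_i^r)$. At
the end of the step, $i$ relabels the tree it holds by
$(\type_j^{\theta^{r-1},P^{r-1}})_j$ and calls the result $Z_i^r$. It
gives $P^{r-1}$ to the strategy and receives $\theta^r$. In every step
it outputs $\theta_i^r(Z_i^r)$.

By induction, all honest agents compute the same $P^{r-1}$ and
$\theta^r$. They use the same relabelling, so (G1) holds. In
particular the $Z_i^r$ agree on honest senders, so (A) applies in the
next step and gives (G2). The trace is thus admitted by a play that
follows the strategy, and lies in $L_F$. This protocol is finite.

With Lemma~\ref{lem:fip}, this decides a single operator. Nested
formulas are evaluated bottom-up on the exponentially many states. For
hardness, take a specification that is vacuous if $1\in F$ and
otherwise mentions only agent $1$. Since agent $1$ can simulate the
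others on fixed inputs, this is LTL realisability, which is
2EXPTIME-hard~\cite{Ros92}. It stays hard with a fixed number of
propositions, since a valuation can be spelled out over several steps.
\end{proof}

\head{A line of copies}
Now let $n\le3t$. Given $\mathcal D$ as in (B), let agent $i$ read
inputs $(x_i,x_i')\in\Sigma^2$ and write outputs
$(y_i,y_i',q_i)\in\Gamma^2\times Q$. For all honest $i,j$ we require,
in LTL, that
\begin{enumerate}
\item $q_i$ follows the run of $\mathcal D$ on the letters
  $(x_i,x_i',y_i,y_i')$ and is eventually accepting;
\item $y_i=y_j$ as long as $x_i$ and $x_j$ have been equal in every
  step, and likewise for the primed components.
\end{enumerate}
We analyse this specification with the covering argument of Fischer,
Lynch and Merritt~\cite{FLM86}.

\begin{theorem}\label{th:third}
If $3\le n\le 3t$, then $\MC(n,t,k)$ is undecidable for every $k$,
also when only finite protocols are allowed.
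\end{theorem}
\begin{proof}
If $(f,g)$ solves $\mathcal D$, let every agent ignore all messages,
apply $f$ and $g$ to its own inputs up to the deadline, and output
constants afterwards. This finite protocol wins.

Conversely, take any winning protocol. For $w,w'\in\Sigma^r$, let
$y(w,w')$ be the common $y$-output in step $r$ when there are no
insiders and all agents read $(w,w')$. We claim that
$y(w,w')=y(w,w'')$ for all $w''\in\Sigma^r$.

Split $A$ into nonempty parts $A_0,A_1,A_2$ of size at most $t$. For
$z\in\mathbb Z$, let $B_z$ be a copy of $A_{z\bmod 3}$. The agents of
$B_z$ run the protocol with $B_{z-1}\cup B_z\cup B_{z+1}$, which
contains exactly one copy of each agent. They read $(w,w')$ if $z<0$,
and $(w,w'')$ otherwise. Two adjacent blocks behave as the honest
agents of a run whose insiders are the third part. By requirement~2,
all blocks therefore give the same $y$-output in step $r$. Information
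moves by one block per round, so for $r$ steps the blocks with
$|z|>rk$ behave as in the insider-free run on their own input. This
proves the claim.

So $y(w,w')=f(w)$ for some $f$, and symmetrically the $y'$-output is
$g(w')$ for some $g$. By requirement~1, $(f,g)$ solves $\mathcal D$.
\end{proof}

\head{Hearsay chains}
Finally let $k\le t-2$. By Theorem~\ref{th:third} we may assume
$n>3t$, so $n\ge10$. An insider can claim to have heard from one
agent, who heard from another, and so on, an arbitrarily long story
about past inputs. The recipient cannot dismiss the story, because the
sender might be honest and its informant an insider. We let two such
stories stand for the two processes of the fork problem. No single run
follows them for long, so the state of $\mathcal D$ has to be handed
from run to run.

For $m\in\mathbb Z$, let $\alpha_m\in\{1,2,3\}$ and
$\beta_m\in\{4,5,6\}$ be congruent to $m$ modulo $3$. Let $h=7$ and
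$h'=8$. Given $\mathcal D$, take $X=\Sigma^2$ and fix a letter
$0\in\Sigma$. The \emph{left word} $\lw(u)$ of a report $u$ of round
$m\ge1$ is $\lw(u(\alpha_{m-1}))$, followed by the first component of
the input of $u$ if $u$ has an input. Reports of round $0$ have the
empty word. The \emph{right word} $\rw(u)$ is defined likewise, with
$\beta_{m-1}$ and second components. In step $r$, both words have
length $r$.

The \emph{normal run} has no insiders and all its inputs are $(0,0)$.
In its round $m$ all agents send the same report $N_m$. For a round
$m$ of step $r$ and $w\in\Sigma^r$, we define a report $U_m(w)$ with
left word $w$, starting from $U_0(\varepsilon)=N_0$.
\begin{enumerate}
\item If $m$ opens the step and $w=vx$, take $N_m$, replace its entry
  $\alpha_{m-1}$ by $U_{m-1}(v)$, and replace its input by $(x,0)$.
\item Otherwise, take $N_m$ and replace its entry $\alpha_{m-1}$ by
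  $U_{m-1}(w)$.
\end{enumerate}
The reports $U'_m(w')$ are defined symmetrically, with $\beta_{m-1}$
and inputs $(0,x')$. For $w,w'\in\Sigma^r$, the \emph{test view}
$W(w,w')$ has entry $U_{rk}(w)$ at $\alpha_{rk}$, entry $U'_{rk}(w')$
at $\beta_{rk}$, and entry $N_{rk}$ elsewhere.

From here on, rounds are counted from the beginning of the step under
discussion. Its own rounds are $1,\dots,k$, the two rounds before it
are $-1$ and $0$, and the $\alpha_s,\beta_s$ are renumbered
accordingly. We write $\alpha=\alpha_1\dots\alpha_k$ and
$\beta=\beta_1\dots\beta_k$. A sequence of agents is \emph{honest} if
all its members are.

\head{Outputs \& rules}
In each step, agent $i$ outputs a table
$T_i:A^k\times A^k\to Q\times\Sigma^2$, letters $y_i,y_i'\in\Gamma$, a
state $q_i\in Q$ and a bit $done_i$. It must also output the step
number modulo $3$, which determines the $\alpha_s$ and $\beta_s$. The
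specification $\mathcal S_{\mathcal D}$ imposes the following rules on
all honest $i,j$ in every step.
\begin{enumerate}
\item[(R1)] If $\sigma$ and $\sigma'$ end in honest agents, then
  $T_i(\sigma,\sigma')=T_j(\sigma,\sigma')$.
\item[(R2)] $T_i(\sigma,\sigma')=T_i(\tilde\sigma,\sigma')$ for all
  $\sigma'$, provided that
  \begin{enumerate}
  \item[(a)] $\sigma=\nu\eta$ and $\tilde\sigma=\nu\tilde\eta$, where
    $\nu$ ends in an honest agent and $\eta,\tilde\eta$ are honest; or
  \item[(b)] $\alpha_0$, $\sigma$ and $\tilde\sigma$ are honest, and
    the current inputs of the first agents of $\sigma$ and
    $\tilde\sigma$ have the same first component.
  \end{enumerate}
  The same holds for the second argument of $T_i$, with $\beta_0$ and
  second components in (b).
\item[(R3)] $T_i(i^k,i^k)=(q,x,x')$, where $(x,x')$ is the current
  input of $i$ and $q$ is the previous value of $q_i$, or $q_0$ in the
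  first step.
\item[(R4)] If $T_i(\alpha,\beta)=(q,x,x')$, then
  $q_i=\delta(q,(x,x',y_i,y_i'))$.
\item[(R5)] If $\alpha_k$ is honest, then $y_i=y_j$. If $\beta_k$ is
  honest, then $y_i'=y_j'$.
\item[(R6)] If $done_i$ is set, then $q_j$ is accepting.
\end{enumerate}
In addition, every honest $i$ must eventually set $done_i$. All of
this is expressible in LTL.

\begin{lemma}\label{lem:complete}
If $\mathcal D$ has a solution, then a finite protocol wins
$\mathcal S_{\mathcal D}$.
\end{lemma}
\begin{proof}
Let $(f,g)$ be a solution with deadline $r_0$. We may assume that $f$
and $g$ are constant on words longer than $r_0$. Consider the
full-information protocol that, on a view $V$, outputs
\[
T(\sigma,\sigma')=(q_{f,g}(w,w'),x,x'),\quad\text{where }
\lw(V[\sigma])=wx\text{ and }\rw(V[\sigma'])=w'x'.
\]
With $v=\lw(V[\alpha])=\lw(V(\alpha_k))$ and
$v'=\rw(V[\beta])=\rw(V(\beta_k))$, it also outputs $y=f(v)$,
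$y'=g(v')$ and $q=q_{f,g}(v,v')$. It sets $done$ in step $r_0$.

An honest agent sends the same report to everyone, which gives (R1)
and (R5). The report of an honest agent reaches $V$ unchanged along
every honest sequence of relays, which gives (R2a). In (R2b),
$V[\sigma]$ and $V[\tilde\sigma]$ are the true first-round reports of
honest agents. Both contain the true report of $\alpha_0$, so their
left words agree. The leaf $V[i^k]$ consists of the previous view of
$i$ and its input, which gives (R3). Rules (R4) and (R6) hold by the
definitions of $q_{f,g}$ and $r_0$.

After step $r_0$, all states in the outputs are accepting and $y,y'$
are constant. From then on it suffices to relay the current inputs, so
the protocol can be made finite.
\end{proof}

\head{Patterns}
For the converse, fix a full-information protocol that wins
$\mathcal S_{\mathcal D}$. Let $\hat q(w,w')$ be the state that $h$
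outputs on $W(w,w')$, and let $\hat q(\varepsilon,\varepsilon)=q_0$.
Fix $r\ge0$, $w,w'\in\Sigma^r$ and $x,x'\in\Sigma$. We consider step
$r+1$. Write $U$ and $U'$ for the entries of $W(w,w')$ at $\alpha_0$
and $\beta_0$.

A \emph{pattern} is a pair $\Lambda=(S,S')$ of subsets of $A^k$. It
describes the view $V_\Lambda$ obtained from the normal view by
changing its leaves as follows. At a path in $S$, the entry $\alpha_0$
becomes $U$ and the first input component becomes $x$. At a path in
$S'$, the entry $\beta_0$ becomes $U'$ and the second input component
becomes $x'$. Thus every leaf of $V_{(A^k,A^k)}$ is
$(W(w,w'),(x,x'))$, while
\[
V_{(\{\alpha\},\{\beta\})}=W(wx,w'x').
\]
Let $T_i^\Lambda$ be the table that $i$ outputs on $V_\Lambda$. We
call $\Lambda$ \emph{$F$-consistent} if, with insiders $F$, the set
$S$ satisfies the two conditions below, and $S'$ satisfies them with
$\beta$ in place of $\alpha$.
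\begin{enumerate}
\item[(C1)] If $\nu$ ends in an honest agent, then either all or none
  of the paths $\nu\eta$ with $\eta$ honest lie in $S$.
\item[(C2)] If $\alpha_0$ is honest, then either no honest path lies
  in $S$, or all of them do and $\alpha_{-1}\in F$.
\end{enumerate}
Consistency is preserved when $F$ grows.

\begin{lemma}\label{lem:real}
Let $|F|\le t$, and let $\Lambda,\Lambda'$ be $F$-consistent patterns
that agree on all paths ending in an honest agent. For any two
distinct honest agents $i,j$ there is a run with insiders $F$ in whose
step $r+1$ agent $i$ gets the view $V_\Lambda$, agent $j$ gets the
view $V_{\Lambda'}$, and every honest $a$ starts from the leaf
$V_\Lambda[a^k]$.
\end{lemma}
\begin{proof}
Write $V=V_\Lambda$ and $\Lambda=(S,S')$. The first $r$ steps follow
the normal run, with the following changes if $r\ge1$. If
$\alpha_0\in F$, then in round $0$ it sends $U$ to each honest $a$
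with $a^k\in S$. If $\alpha_0$ is honest and the honest paths lie in
$S$, then $\alpha_{-1}\in F$ by (C2), and in round $-1$ it sends
$U(\alpha_{-1})$ to $\alpha_0$; when $k=1$, we also give $\alpha_0$
the input recorded in $U$. As a result $\alpha_0$ sends $U$ to
everyone in round $0$. We treat $\beta_0$ in the same way. In step
$r+1$, give each honest $a$ the input recorded in $V[a^k]$. Its
starting leaf is then $V[a^k]$.

In round $s$, let each insider $b$ send $V[b\,a^{k-s}]$ to each honest
$a$. We claim that each honest $b$ sends $V[b^{k-s+1}]$ in round $s$.
This holds for $s=1$. If it holds for $s$, then by (C1) that report
equals $V[b\,a^{k-s}]$ for every honest $a$. So $a$ receives
$V[b\,a^{k-s}]$ from every $b\in A$, and then holds $V[a^{k-s}]$. This
proves the claim, and shows that all honest agents end with $V$.
Finally, let the insiders send to $j$ in round $k$ their entries of
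$V_{\Lambda'}$ instead. The two views have the same entries at honest
agents, so $j$ ends with $V_{\Lambda'}$.
\end{proof}

Suppose that $\Lambda$ is $F$-consistent, $|F|\le t$, and the nonempty
sequences $\nu,\nu'$ of length at most $k$ end outside $F$. Define
\[
\val(\Lambda;\nu,\nu')=T_i^\Lambda(\nu\eta,\nu'\eta')
\qquad\text{for honest }i,\eta,\eta'.
\]
By Lemma~\ref{lem:real}, (R1) and (R2a), this does not depend on the
choice of $i,\eta,\eta'$. Nor does it depend on $F$: as $n>2t$, any
two choices of $F$ leave a common honest agent $i$, and we may take
$\eta,\eta'\in i^*$.

A pattern \emph{has depth $d$} if membership in its two sets depends
only on the first $d$ agents of a path. The next lemma adapts the
chain argument of Fischer and Lynch~\cite{FL82}. It alters what one
agent says in round $d$, at the cost of one insider for each of the
rounds $d,\dots,k$, while keeping a table entry fixed.

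\begin{lemma}\label{lem:change}
Let $1\le d\le k$, $j\in A$ and $|F|+k-d+1\le t$. Let
$\Lambda,\Lambda'$ be $F$-consistent patterns of depth $d$ that agree
on all paths whose $d$-th agent is not $j$. If $\nu,\nu'\in A^d$ end
outside $F\cup\{j\}$, then
$\val(\Lambda;\nu,\nu')=\val(\Lambda';\nu,\nu')$.
\end{lemma}
\begin{proof}
Let $G=F\cup\{j\}$. We use downward induction on $d$. For $d=k$, apply
Lemma~\ref{lem:real} with insiders $G$, and then (R1).

Let $d<k$. For $B\subseteq A$, let $\Lambda_B$ agree with $\Lambda'$
on the paths whose $(d+1)$-th agent is in $B$, and with $\Lambda$ on
the others. It has depth $d+1$. It is also $G$-consistent. Indeed,
(C1) is trivial for prefixes longer than $d$. The remaining cases of
(C1), and (C2), only concern paths whose $d$-th agent is outside $G$,
and on those $\Lambda_B$ agrees with $\Lambda$.

For $j'\notin B$, choose $c\notin G\cup\{j'\}$. The induction
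hypothesis for $G$, $d+1$ and $j'$ gives the middle equality in
\[
\val(\Lambda_B;\nu,\nu')=\val(\Lambda_B;\nu c,\nu'c)
=\val(\Lambda_{B\cup\{j'\}};\nu c,\nu'c)
=\val(\Lambda_{B\cup\{j'\}};\nu,\nu').
\]
Adding agents to $B$ one at a time leads from
$\Lambda_\emptyset=\Lambda$ to $\Lambda_A=\Lambda'$.
\end{proof}

We can now carry the state of $\mathcal D$ from one test view to the
next.

\begin{lemma}\label{lem:transport}
On the view $W(wx,w'x')$, agent $h$ outputs a table whose entry at
$(\alpha,\beta)$ is $(\hat q(w,w'),x,x')$.
\end{lemma}
\begin{proof}
For $0\le s\le k$ put $\mu_s=\alpha_1\dots\alpha_s$ and
$\mu'_s=\beta_1\dots\beta_s$, and let
\[
\Lambda_s=(\mu_sA^{k-s},\ \mu'_sA^{k-s}),\qquad
c_s=T_h^{\Lambda_s}(\mu_sh^{k-s},\ \mu_s'h^{k-s}).
\]
The entry in question is $c_k$. The pattern $\Lambda_0$ is
$\{\alpha_{-1},\beta_{-1}\}$-consistent. In the run given by
Lemma~\ref{lem:real}, agent $h$ starts step $r+1$ with the view
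$W(w,w')$ and the input $(x,x')$. Hence (R3) gives
$c_0=(\hat q(w,w'),x,x')$. It remains to show that $c_{s+1}=c_s$ for
$s<k$.

For $B,B'\subseteq A$, let
$\langle B,B'\rangle=(\mu_sBA^{k-s-1},\ \mu'_sB'A^{k-s-1})$, a pattern
of depth $s+1$. Its first set satisfies (C1) and (C2) in each of the
following cases.
\begin{enumerate}
\item[(i)] $\alpha_s\in F$. Condition (C1) is trivial for $|\nu|>s$.
  For $|\nu|\le s$, the $s$-th agent of $\nu\eta$ is honest, so
  $\nu\eta$ is not in the set. Condition (C2) is vacuous for $s=0$,
  and for $s\ge1$ the set contains no honest path.
\item[(ii)] $\alpha_{s-1}\in F$ and $A\setminus B\subseteq F$. Again
  (C1) is trivial for $|\nu|>s$. For $|\nu|=s$, the path $\nu\eta$ is
  in the set iff $\nu=\mu_s$. For $|\nu|<s$, its $(s-1)$-th agent is
  honest, so it is not in the set. As for (C2), if $s=0$ then all
  honest paths are in the set and $\alpha_{-1}\in F$; if $s=1$ then
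  $\alpha_0\in F$; and if $s\ge2$ then no honest path is in the set.
\end{enumerate}
The same holds for the second set, with $\beta$ and $B'$. Write
$a=\alpha_{s+1}$, $b=\beta_{s+1}$ and $F_0=\{\alpha_s,\beta_s\}$. By
(i), every $\langle B,B'\rangle$ is $F_0$-consistent. Since
$2+k-s\le t$, Lemma~\ref{lem:change} applies to these patterns with
$F=F_0$ and $d=s+1$. We pass from $\Lambda_s=\langle A,A\rangle$ to
$\Lambda_{s+1}=\langle\{a\},\{b\}\rangle$ in three stages.

First, let $\Lambda^*=\langle A\setminus\{b\},A\setminus\{a\}\rangle$.
Lemma~\ref{lem:change}, applied with $j=b$ and then with $j=a$, gives
\[
c_s=\val(\Lambda_s;\mu_sh,\mu_s'h)=\val(\Lambda^*;\mu_sh,\mu_s'h)
=T_h^{\Lambda^*}(\mu_sh^{k-s},\ \mu_s'h^{k-s}).
\]

Second, we explain the view $V_{\Lambda^*}$ in two other ways. By (ii)
for its first set and (i) for its second, $\Lambda^*$ is
$\{\alpha_{s-1},\beta_s,b\}$-consistent. As $t\ge3$, agent $h$ has
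this view in a run with these insiders. In that run $\alpha_s$, $a$
and $h$ are honest. So we may replace the first argument by
$\mu_sa\,h^{k-s-1}$. For $s\ge1$ this is (R2a). For $s=0$ it is (R2b),
since $a$ and $h$ both have first input component $x$. Symmetrically,
a run with insiders $\{\beta_{s-1},\alpha_s,a\}$ lets us replace the
second argument by $\mu_s'b\,h^{k-s-1}$. The table of $h$ is the same
in all these runs, and so
\[
c_s=\val(\Lambda^*;\mu_sa,\mu_s'b).
\]

Third, remove the agents $j\notin\{a,b\}$ from $B$ and $B'$, one at a
time. By Lemma~\ref{lem:change}, each removal preserves the value at
$(\mu_sa,\mu_s'b)$. We arrive at $\Lambda_{s+1}$, where this value is
$c_{s+1}$.
\end{proof}

\begin{theorem}\label{th:hearsay}
If $1\le k\le t-2$, then $\MC(n,t,k)$ is undecidable for every $n>t$,
also when only finite protocols are allowed.
\end{theorem}
\begin{proof}
Theorem~\ref{th:third} covers $n\le3t$, so let $n>3t$. By
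Lemmas~\ref{lem:fip} and~\ref{lem:complete}, it suffices to extract a
solution of $\mathcal D$ from the winning protocol fixed above. Let
$f(v)$ be the $y$-output of $h'$ on $W(v,0^{|v|})$, and let $g(v')$ be
its $y'$-output on $W(0^{|v'|},v')$.

The patterns $(\{\alpha\},\{\beta\})$ and $(\{\alpha\},\emptyset)$ are
$\{\alpha_{k-1},\beta_k\}$-consistent, and they differ only on a path
ending in $\beta_k$. By Lemma~\ref{lem:real}, there is a run in which
$\alpha_k$ is honest, $h$ has the view $W(wx,w'x')$, and $h'$ has the
view $W(wx,0^{r+1})$. By (R5), the $y$-output of $h$ on $W(wx,w'x')$
is $f(wx)$. Symmetrically, its $y'$-output is $g(w'x')$.
Lemma~\ref{lem:transport} and (R4) now give
\[
\hat q(wx,w'x')=\delta\big(\hat q(w,w'),(x,x',f(wx),g(w'x'))\big).
\]
Since $r,w,w',x,x'$ were arbitrary, $\hat q=q_{f,g}$.

In the normal run, $h'$ sets $done$ in some step $r+1$. The patterns
$(\{\alpha\},\{\beta\})$ and $(\emptyset,\emptyset)$ are
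$\{\alpha_k,\beta_k\}$-consistent, and they differ only on paths
ending in these two agents. So for all $wx,w'x'\in\Sigma^{r+1}$ there
is a run in which $h$ has the view $W(wx,w'x')$ while $h'$ has the
normal view. By (R6), $q_{f,g}(wx,w'x')$ is accepting. Hence $(f,g)$
solves $\mathcal D$.
\end{proof}

Two readings of the model are of particular interest: one exchange per
move, and as many exchanges as the coalition wishes.

\begin{corollary}
Let $n\ge3$.
\begin{enumerate}
\item With one round per move, model checking is decidable if $t\le1$
  and $n>3t$, and undecidable if $t\ge3$.
\item If the number $k$ of rounds per move is chosen together with the
  protocol, model checking is decidable iff $n>3t$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first item is the case $k=1$ of Theorems~\ref{th:dec}
and~\ref{th:hearsay}. For the second, the reduction in
Theorem~\ref{th:third} does not depend on $k$. If $n>3t$ and a
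protocol $\Pi$ wins for some $k$, then some protocol wins for $k=t+1$.
In each step the agents use (A) to agree on a vector of inputs that is
correct at honest agents, and they simulate $\Pi$ locally on these
vectors. This yields a run of $\Pi$ in which the insiders follow $\Pi$
on the agreed inputs. So Theorem~\ref{th:dec} applies.
\end{proof}

We end with the closest earlier work. Without faults, decidability of
distributed synthesis is governed by information forks~\cite{PR90,FS05},
and leaving the channels out of the specification enlarges the
decidable class~\cite{GSZ09}. Dimitrova and Finkbeiner~\cite{DF09}
prove decidability for fully connected systems with detectable faults.
Finkbeiner and Tentrup~\cite{FT15} give a method for detecting
unrealisable fault-tolerant specifications, including Byzantine ones.
Rounds of private talk between the moves of a game with hidden
opponents appear in~\cite{CZFGS23}. A recent paper~\cite{Tasks26}
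shows that solvability of one-shot Byzantine tasks is undecidable for
five processes of which only two need be correct, a case inside the
range $n\le3t$. The proof of Theorem~\ref{th:dec} draws on two known
ideas: shortening full-information messages by agreeing on earlier
ones~\cite{Coan86}, and replacing knowledge states by
representatives~\cite{BKP11}.

Recurring common knowledge of the state is known to give
decidability~\cite{BM17}. For two processes whose links are controlled
by an $\omega$-regular adversary that delivers at least one message
per round, Bollig et al.~\cite{BBFGNS26} prove that synthesis is
decidable exactly when consensus is repeatedly solvable in bounded
time. Theorem~\ref{th:hearsay} shows that this criterion does not
extend to agents who lie. The case $n>3t$, $k=t-1$ escapes both of our
arguments by one unit: Theorem~\ref{th:dec} needs $t$ rounds to apply
(A), and Lemma~\ref{lem:transport} needs $k+2$ insiders when $s=0$.

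\end{document}
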